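\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hz}{\mathcal H_0}
\newcommand{\Dn}{D_{\mathbf n}}
\newcommand{\mJ}{\mathcal J_{\mathbf n}}
\newcommand{\Osep}{\Omega_{\mathrm{sep}}}
\newcommand{\opn}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vrad}{vrad}

\title{Trace-Norm Geometry Realizable by\\ ReLU Multitask Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multitask network can be measured by the weighted trace norm of its predictors, or by the operator norm of its shared representation times the trace norm of its heads. \citet{M26} proved that the first quantity is the infimum of the second over all linear changes of intermediate coordinates, and left open the case of changes that an architecture can realize. We answer this question for ReLU features. For $L^2$ inner products, the identity holds with the infimum taken over ReLU networks that compute exactly the same predictors, and we give an exact formula at every width. We also determine, up to absolute constants, the width needed to come within a factor $\gamma>1$ for all predictors of rank $r\ge2$: it is $r(1+\sqrt r/\gamma)(1-\gamma^{-2})^{-(r-1)/2}$. In a reproducing kernel Hilbert space, nonnegative features recover the trace norm if and only if all kernel matrices are completely positive. The lower bound on width rests on a volume inequality for inscribed polytopes. That inequality also shows that every covering of $S^{r-1}$ by equal caps smaller than a hemisphere has density at least $r/e^2$.
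\end{abstract}

\section{Introduction}

In multitask learning, $T$ predictors $f_t=g_t\circ\Phi$ are built from one shared network $\Phi$ and heads $g_1,\ldots,g_T$. Suppose the heads lie in a Hilbert space $\mathcal H_L$ and the predictors in a Hilbert space $\Hz$. Put $Kg=g\circ\Phi$, $Ge_t=g_t$ and $F=KG$. With the task sample sizes collected in $\Dn=\operatorname{diag}(n_1,\ldots,n_T)$, the composed norm and the separated product are
\begin{align*}
\mJ(F)=\|F\Dn^{-1/2}\|_*,\qquad
\Osep(K,G)=\|K\|_{\opn}\|G\Dn^{-1/2}\|_*\ \ge\ \mJ(F).
\end{align*}
The main theorem of \citet[Theorem~1]{M26} states that, when $\mathcal H_L$ has finite dimension,
\begin{align}
\mJ(KG)=\inf_{R\in\operatorname{GL}(\mathcal H_L)}\Osep(KR^{-1},RG).
\label{eq:source}
\end{align}
The optimal $R$ orthonormalizes the features. The resulting functions usually change sign, so no ReLU layer outputs them. For changes allowed by an architecture, that paper records the inequality ``$\le$'' in \eqref{eq:source}, obtains equality for linear hidden layers, and poses the general case as an open question.

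Our main result is a realizable and quantitative form of \eqref{eq:source}. Let $\Hz=L^2(\mu)$. Any network, with heads from a space of any dimension, can be extended by ReLU layers and linear heads so that its predictors are unchanged and its separated product is arbitrarily close to $\mJ(F)$. The price is width. Let $p^\star(r,\gamma)$ be the least number of features that brings the product within a factor $\gamma$ of $\mJ(F)$ for every $F$ of rank at most $r$. If $L^2(\mu)$ is infinite dimensional, then for all $r\ge2$ and $\gamma>1$,
\begin{align}
\frac{r}{e^2\,\sigma_r(1/\gamma)}\ \le\ p^\star(r,\gamma)\ \le\ \frac{14\,r}{\sigma_r(1/\gamma)},
\label{eq:main}
\end{align}
where $\sigma_r(h)$ is the fraction of the unit sphere of $\R^r$ with first coordinate at least $h$. The upper bound is achieved by added layers that all have width of this order. The lower bound holds for all nonnegative features, whatever network computes them. Thus $r$ signed features give equality in \eqref{eq:source}, while any constant factor requires exponentially many ReLU features in the worst case.

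\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.35em,itemsep=.18em,topsep=.2em]
\item \textbf{Realizable identity with sharp width.} We prove \eqref{eq:main} and deduce the worst-case gap, including its leading constant in high rank.
\item \textbf{Exact values at finite width.} We compute the best separated product over the symmetries of a given ReLU layer, and over all networks with $p$ final features.
\item \textbf{Admissible input spaces.} We characterize the reproducing kernel Hilbert spaces (RKHSs) in which nonnegative features recover $\mJ$.
\item \textbf{Inscribed polytopes.} We find, up to an absolute factor, the number of vertices needed for a given volume radius.
\end{itemize}

Sections~\ref{sec:notation} and~\ref{sec:setting} fix the definitions. Section~\ref{sec:geometry} states the results on networks and Section~\ref{sec:polytopes} those on polytopes. The appendices contain all proofs.

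\section{Related work}

\paragraph{Trace norms and composition operators.}
The covariance description of the trace norm was used for multitask feature learning by \citet{AEP08}, and the sample-size weights come from \citet{PM13}. \citet{H24} bound the complexity of networks through composition operators. Our starting point is \citet{M26}, whose quantities $\mJ$ and $\Osep$ we keep.

\paragraph{Symmetries of ReLU layers.}
The invertible linear maps that can be moved through a ReLU layer are permutations combined with positive rescalings \citep{G22}. Optimizing certain products of layer norms over rescalings gives path norms \citep{NTS15,G24}. Theorem~\ref{thm:rescale} is a statement of this kind for $\Osep$, and its proof uses the classical Schur test.

\paragraph{Factorizations with nonnegative factors.}
A matrix of rank $r$ has a factorization of inner dimension $r+1$ in which one factor is nonnegative \citep{GK15}. That result concerns existence; \eqref{eq:main} gives the inner dimension needed when the norms must also be controlled. \citet{FP15} study a nuclear norm in which both factors are nonnegative. \citet{P25} discusses completely positive kernels and their relation to nonnegative feature maps.

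\paragraph{Polytopes with few vertices.}
The convex hull of $p$ unit vectors in $\R^r$ has volume radius $O(\sqrt{\log(1+p/r)/r})$ \citep{BF88,CP88,Gl89}. Volumes close to that of the ball are treated by \citet{GRS97} and \citet{MS01}. For polytopes that need not be inscribed, \citet{GHK26} determine the logarithm of the vertex count up to constants. Their lower bounds use triangulations, the distribution of barycentric coordinates and caps around the vertices, as does ours. We combine these ingredients with Urysohn's inequality to determine the inscribed vertex count itself up to constants. Our upper bound uses the theorem of \citet{HLO23} on random convex hulls.

\section{Notation}\label{sec:notation}

The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_{\opn}$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $s_+=\max(s,0)$. Let $\mathbb D_T$ be the set of positive-definite $T\times T$ matrices of trace one. Every linear map $A$ from $\R^T$ into a Hilbert space satisfies \citep{AEP08,M26}
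\begin{align}
\|A\|_*=\inf_{\Sigma\in\mathbb D_T}\|A\Sigma^{-1/2}\|_{\HS}.
\label{eq:cov}
\end{align}
In $\R^r$, $B$ is the unit ball, $\sigma$ is the uniform probability measure on $S^{r-1}$, and $\vrad(P)=(\vol P/\vol B)^{1/r}$. For real $h$, put $\sigma_r(h)=\sigma\{\theta:\theta_1\ge h\}$. Writing $\asymp$ for equality up to absolute factors, we have the standard estimate (rederived in Appendix~\ref{app:rates})
\begin{align}
\sigma_r(h)\asymp\frac{(1-h^2)^{(r-1)/2}}{1+h\sqrt r}\qquad(r\ge2,\ 0<h<1).
\label{eq:cap}
\end{align}
A list $U=(u_1,\ldots,u_p)$ of unit vectors defines the convex function
\begin{align*}
\|y\|_U=\min\Bigl\{\sum_j\lambda_j:\ \lambda_j\ge0,\ \sum_j\lambda_ju_j=y\Bigr\},
\end{align*}
with value $+\infty$ outside the cone generated by $U$. If that cone is the whole space, then $0$ is interior to $\conv U$ and $\|\cdot\|_U$ is the gauge of $\conv U$.

\section{Setting and nonnegative factorizations}\label{sec:setting}

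Unless stated otherwise, $\Hz$ is either a real space $L^2(\mu)$ or a separable real RKHS with kernel $k_0$, on an input set $\mathcal X$. The first case includes population and empirical $L^2$ inner products. A predictor map is a linear map $F:\R^T\to\Hz$. We write $f_t=Fe_t$, $f=(f_1,\ldots,f_T)^\top$ and $z(x)=\Dn^{-1/2}f(x)$.

A \emph{nonnegative factorization of width $p$} is an identity $F=KG$ in which $G\in\R^{p\times T}$ and $K:\R^p\to\Hz$ has nonnegative features $b_j=Ke_j$. Every shared network that ends in $p$ ReLU units, with outputs in $\Hz$ and linear heads, gives one. Let $c_j\in\R^T$ be the $j$th row of $G\Dn^{-1/2}$, so that $z=\sum_jb_jc_j$. Define
\begin{align*}
\Omega_p(F)=\inf\{\Osep(K,G):F=KG\text{ is a nonnegative factorization of width }p\},
\end{align*}
with $\inf\emptyset=+\infty$. Then $\Omega_p(F)\ge\Omega_{p+1}(F)\ge\mJ(F)$.

A \emph{ReLU block} $\Psi$ is a finite composition of layers $y\mapsto(Wy)_+$. A factorization is \emph{realized by $\Psi$} if its features are the coordinates of $\Psi\circ f$. It is then obtained by appending $\Psi$ to any network that computes $f$.

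We use two conditions on kernels. Call $k_0$ \emph{completely positive} if each kernel matrix $(k_0(x_i,x_j))_{i,j\le N}$ is the Gram matrix of entrywise nonnegative vectors. For fixed $N$, such Gram matrices form a closed convex cone \citep{BS03}. Say that $k_0$ has \emph{almost orthogonal sections} if, for every $N$, suitable points $x_1,\ldots,x_N$ make the Gram matrix of the normalized sections $k_0(\cdot,x_i)/k_0(x_i,x_i)^{1/2}$ arbitrarily close to the identity. Gaussian and Mat\'ern kernels on $\R^d$ satisfy both conditions: a Gaussian is the convolution square of a Gaussian, Mat\'ern kernels are mixtures of Gaussians, and all of them vanish at infinity.

\section{Geometry of realizable factorizations}\label{sec:geometry}

We begin with the width needed to recover the composed norm. We then give the exact formulas behind it and show that the assumption on $\Hz$ is necessary.

\subsection{Width needed to recover the composed norm}

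\begin{theorem}[Best separated bound over realizable factorizations]\label{thm:main}
Fix $T\ge r\ge2$, positive task counts and $\gamma>1$, and put $q=\sigma_r(1/\gamma)$. Let $p^\star(r,\gamma)$ be the least $p$ such that $\Omega_p(F)\le\gamma\mJ(F)$ for every $F$ of rank at most $r$.
\begin{enumerate}[label=(\alph*),itemsep=.1em,topsep=.2em]
\item If $\Hz=L^2(\mu)$, or if $k_0$ is completely positive, then $p^\star(r,\gamma)\le14r/q$.
\item If $\Hz=L^2(\mu)$ is infinite dimensional, or if $k_0$ has almost orthogonal sections, then $p^\star(r,\gamma)\ge r/(e^2q)$.
\item If $\Hz=L^2(\mu)$, every $F$ of rank at most $r$ has a factorization with $\Osep(K,G)\le\gamma\mJ(F)$ that is realized by a ReLU block. Its last layer has at most $14r/q$ units, and no layer has more than $16r/q$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} proves the theorem. The bounds do not depend on the number of tasks, their sample sizes or the input dimension. Solving for $\gamma$ gives the gap at a prescribed width.

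\begin{corollary}[Worst-case gap]\label{cor:rates}
Assume the hypotheses of (a) and (b). Let $\Gamma(r,p)$ be the supremum of $\Omega_p(F)/\mJ(F)$ over nonzero $F$ of rank at most $r$. As $p/r\to\infty$, uniformly in $r\ge2$,
\begin{align*}
\Gamma(r,p)=\Bigl(1-(r/p)^{(2+o(1))/(r-1)}\Bigr)^{-1/2}.
\end{align*}
If also $\log(p/r)=o(r)$, then $\Gamma\sim\sqrt{r/(2\log(p/r))}$. If $r\to\infty$ and $r^{-1}\log p\to\rho\in(0,\infty)$, then $\Gamma\to(1-e^{-2\rho})^{-1/2}$. For fixed $r$, $\Gamma-1$ is of order $p^{-2/(r-1)}$.
\end{corollary}

The calculation appears in Appendix~\ref{app:rates}.

\subsection{Exact values at finite width}

First keep the network fixed and use only the symmetries of its last ReLU layer. Permutations do not affect $\Osep$, so positive diagonal matrices remain.

\begin{theorem}[Best separated bound over rescalings]\label{thm:rescale}
Suppose $\langle b_i,b_j\rangle_{\Hz}\ge0$ for all $i,j$. With $R$ ranging over positive diagonal matrices,
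\begin{align}
\inf_R\Osep(KR^{-1},RG)=\inf_{\Sigma\in\mathbb D_T}\Bigl\|\sum_{j=1}^p|\Sigma^{-1/2}c_j|\,b_j\Bigr\|_{\Hz}.
\label{eq:rescale}
\end{align}
For a nonnegative factorization in $L^2(\mu)$, this value equals $\mJ(KG)$ if and only if, for almost every $x$, the vectors $b_j(x)c_j$ lie on a common ray from the origin.
\end{theorem}

In other words, the symmetries recover \eqref{eq:source} exactly when units that are active together have positively proportional outgoing weights. The gap is unbounded in general. For $T=n_1=1$, uniform $\mu$ on $[-1,1]$, $b_{1,2}(x)=1\pm\epsilon x$ with $0<\epsilon<1$, and $f=b_1-b_2$, the value \eqref{eq:rescale} is $2$, while $\mJ(F)=2\epsilon/\sqrt3$. The features themselves must therefore change.

\begin{theorem}[Best separated bound at a given width]\label{thm:exact}
Let $\Hz=L^2(\mu)$. For every $F$ and $p$,
\begin{align}
\Omega_p(F)^2=\inf_{\Sigma\in\mathbb D_T}\ \inf_{U\in(S^{T-1})^p}\int\|\Sigma^{-1/2}z(x)\|_U^2\,d\mu(x).
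\label{eq:exact}
\end{align}
The value $\Omega_p(F)$ is unchanged if only factorizations realized by ReLU blocks with at most $p+3T$ units per layer are allowed.
\end{theorem}

See Appendices~\ref{app:rescale} and~\ref{app:exact} for the proofs. By \eqref{eq:cov}, replacing $\|\cdot\|_U$ with $|\cdot|$ in \eqref{eq:exact} gives $\mJ(F)^2$. The whole effect of the architecture is thus to replace the Euclidean ball by a polytope with one vertex per feature.

\subsection{Admissible input spaces}

\begin{theorem}[Kernels for which the identity survives]\label{thm:kernel}
For a separable real RKHS, the identity $\inf_p\Omega_p(F)=\mJ(F)$ holds for all $T$, all task counts and all $F$ if and only if $k_0$ is completely positive.
\end{theorem}

In a general RKHS, the nonnegative features need not be finite ReLU networks, since the space may contain no nonzero network. For the first-order Sobolev inner product, which \citet{M26} also considers, finite networks suffice.

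\begin{proposition}[Values and derivatives]\label{prop:sobolev}
Let $\Hz=H^1(\mathcal X)$ for a bounded Lipschitz open set $\mathcal X\subset\R^d$, and take $r,\gamma,q$ as in Theorem~\ref{thm:main}. Suppose $F$ has rank at most $r$ and each $f_t$ is a ReLU network, with biases allowed. Then $F$ has a nonnegative factorization of width at most $15r/q$ whose features are ReLU networks and for which $\Osep(K,G)\le\gamma\mJ(F)$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:spaces}.

\section{Inscribed polytopes with few vertices}\label{sec:polytopes}

Formula \eqref{eq:exact} reduces Theorem~\ref{thm:main} to the following estimates.

\begin{theorem}[Vertices, volume and mean gauge]\label{thm:poly}
Let $r\ge2$.
\begin{enumerate}[label=(\alph*),itemsep=.1em,topsep=.2em]
\item If $P$ is the convex hull of $p$ unit vectors in $\R^r$ and has $0$ in its interior, then $p\,\sigma_r(\vrad P)\ge r/e^2$.
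\item For every $\gamma>1$, some list $U$ of at most $14r/\sigma_r(1/\gamma)$ unit vectors in $\R^r$ satisfies $\int\|\theta\|_U^2\,d\sigma<\gamma^2$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:poly} gives the proof. If a convex body $P$ with $0$ in its interior has gauge $\|\cdot\|_P$, polar integration and Jensen's inequality give
\begin{align}
\vrad(P)^{-2}=\Bigl(\int\|\theta\|_P^{-r}\,d\sigma\Bigr)^{-2/r}\le\int\|\theta\|_P^2\,d\sigma .
\label{eq:jensen}
\end{align}
The two parts therefore match: for every $v\in(0,1)$, the least number of vertices of such a polytope with volume radius at least $v$ is $\asymp r/\sigma_r(v)$.

\paragraph{Coverings of the sphere.}
Suppose $p$ caps of angular radius $\varphi<\pi/2$ cover $S^{r-1}$. The convex hull of their centers has support function at least $\cos\varphi$, so it contains $(\cos\varphi)B$. By (a), the density of the covering satisfies
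\begin{align*}
p\,\sigma_r(\cos\varphi)\ge r/e^2 .
\end{align*}
\citet{CFR59} proved a linear lower bound for coverings of Euclidean space. On the sphere, \citet{BW03} constructed coverings of density $O(r\log r)$ and raised the question of a linear lower bound. We know of no earlier proof that applies to every radius.

\section{Discussion and conclusion}

ReLU networks can realize the trace-norm geometry of \eqref{eq:source}, although the symmetries of a fixed layer generally cannot. Theorem~\ref{thm:main} determines the required width for every rank $r\ge2$ and every accuracy. At polynomial width, the separated penalty can exceed the composed norm by a factor of order $\sqrt{r/\log r}$, however the features are learned. This is a worst-case statement; \eqref{eq:exact} gives the value for a particular predictor.

We have not determined the best constants in \eqref{eq:main}. The block in Theorem~\ref{thm:main}(c) is also very deep, and the least depth compatible with optimal width remains open.

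\section*{AI Disclosure}
This manuscript was written by Claude, an AI system. Its results are theoretical and rely on no data or code.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}
\bibitem[Argyriou et~al.(2008)]{AEP08} A.~Argyriou, T.~Evgeniou and M.~Pontil. Convex multi-task feature learning. \emph{Machine Learning} 73, 2008.
\bibitem[Arora et~al.(2018)]{A18} R.~Arora, A.~Basu, P.~Mianjy and A.~Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem[B\'ar\'any and F\"uredi(1988)]{BF88} I.~B\'ar\'any and Z.~F\"uredi. Approximation of the sphere by polytopes having few vertices. \emph{Proc. Amer. Math. Soc.} 102, 1988.
\bibitem[Berman and Shaked-Monderer(2003)]{BS03} A.~Berman and N.~Shaked-Monderer. \emph{Completely Positive Matrices}. World Scientific, 2003.
\bibitem[B\"or\"oczky and Wintsche(2003)]{BW03} K.~B\"or\"oczky, Jr. and G.~Wintsche. Covering the sphere by equal spherical balls. In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer, 2003.
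\bibitem[Carl and Pajor(1988)]{CP88} B.~Carl and A.~Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.} 94, 1988.
\bibitem[Coxeter et~al.(1959)]{CFR59} H.~S.~M. Coxeter, L.~Few and C.~A. Rogers. Covering space with equal spheres. \emph{Mathematika} 6, 1959.
\bibitem[De~Loera et~al.(2010)]{DRS10} J.~A. De~Loera, J.~Rambau and F.~Santos. \emph{Triangulations}. Springer, 2010.
\bibitem[Fawzi and Parrilo(2015)]{FP15} H.~Fawzi and P.~A. Parrilo. Lower bounds on nonnegative rank via nonnegative nuclear norms. \emph{Math. Program.} 153, 2015.
\bibitem[Gillis and Kumar(2015)]{GK15} N.~Gillis and A.~Kumar. Exact and heuristic algorithms for semi-nonnegative matrix factorization. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015.
\bibitem[Gluskin(1989)]{Gl89} E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sbornik} 64, 1989.
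\bibitem[Godfrey et~al.(2022)]{G22} C.~Godfrey, D.~Brown, T.~Emerson and H.~Kvinge. On the symmetries of deep learning models and their internal representations. \emph{NeurIPS}, 2022.
\bibitem[Gonon et~al.(2024)]{G24} A.~Gonon, N.~Brisebarre, E.~Riccietti and R.~Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. \emph{ICLR}, 2024.
\bibitem[Gordon et~al.(1997)]{GRS97} Y.~Gordon, S.~Reisner and C.~Sch\"utt. Umbrellas and polytopal approximation of the Euclidean ball. \emph{J. Approx. Theory} 90, 1997.
\bibitem[Gorodzha et~al.(2026)]{GHK26} Y.~Gorodzha, S.~Hoehner and G.~Kur. Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651, 2026.
\bibitem[Hanin and Sellke(2017)]{HS17} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem[Hashimoto et~al.(2024)]{H24} Y.~Hashimoto, S.~Sonoda, I.~Ishikawa, A.~Nitanda and T.~Suzuki. Koopman-based generalization bound: new aspect for full-rank weights. \emph{ICLR}, 2024.
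\bibitem[Hayakawa et~al.(2023)]{HLO23} S.~Hayakawa, T.~Lyons and H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields} 185, 2023. arXiv:2101.04250.
\bibitem[Mankiewicz and Sch\"utt(2001)]{MS01} P.~Mankiewicz and C.~Sch\"utt. On the Delone triangulation numbers. \emph{J. Approx. Theory} 111, 2001.
\bibitem[Mohammadigohari(2026)]{M26} M.~Mohammadigohari. Trace-norm geometry of composed multitask predictors. arXiv:2609.29520, 2026.
\bibitem[Neyshabur et~al.(2015)]{NTS15} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Ouhabaz(2005)]{O05} E.~M. Ouhabaz. \emph{Analysis of Heat Equations on Domains}. Princeton University Press, 2005.
\bibitem[Peyr\'e(2025)]{P25} G.~Peyr\'e. Optimal transport for machine learners. arXiv:2505.06589, 2025.
\bibitem[Pontil and Maurer(2013)]{PM13} M.~Pontil and A.~Maurer. Excess risk bounds for multitask learning with trace norm regularization. \emph{COLT}, 2013.
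\bibitem[Schneider(2014)]{S14} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.
\end{thebibliography}

\appendix

\section{Core proofs}

We establish the two exact formulas first, then the polytope estimates, and combine them to obtain Theorem~\ref{thm:main}.

\subsection{Rescaling a fixed layer}\label{app:rescale}

\begin{proof}[Proof of Theorem~\ref{thm:rescale}]
We claim that every entrywise nonnegative $\alpha\in\R^p$ satisfies
\begin{align}
\inf_R\|KR^{-1}\|_{\opn}|R\alpha|=\|K\alpha\|.
\label{eq:schur}
\end{align}
The inequality ``$\ge$'' is immediate. For the converse, let $\epsilon>0$, $a_j=\alpha_j+\epsilon$ and $Q=K^*K+\epsilon I$. The entries of $Q$ are nonnegative, and $R_{jj}^2=(Qa)_j/a_j$ defines a positive diagonal matrix. For $y\in\R^p$,
\begin{align*}
\|Ky\|^2\le\sum_{i,j}Q_{ij}y_iy_j\le\frac12\sum_{i,j}Q_{ij}\Bigl(y_i^2\frac{a_j}{a_i}+y_j^2\frac{a_i}{a_j}\Bigr)=|Ry|^2 .
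\end{align*}
Hence $\|KR^{-1}\|_{\opn}\le1$. Also $|R\alpha|^2\le|Ra|^2=a^\top Qa$, which tends to $\|K\alpha\|^2$ as $\epsilon\downarrow0$. This proves \eqref{eq:schur}.

For $\alpha_j=|\Sigma^{-1/2}c_j|$ we have $\|RG\Dn^{-1/2}\Sigma^{-1/2}\|_{\HS}=|R\alpha|$. Apply \eqref{eq:cov}, exchange the infima over $R$ and $\Sigma$, and use \eqref{eq:schur} to obtain \eqref{eq:rescale}.

Now let $b_j\ge0$ in $L^2(\mu)$. For every $\Sigma$,
\begin{align}
|\Sigma^{-1/2}z(x)|\le\sum_j|\Sigma^{-1/2}c_j|\,b_j(x),
\label{eq:triangle}
\end{align}
with equality exactly when the vectors $b_j(x)c_j$ lie on a common ray. By \eqref{eq:cov}, the $L^2$ norm of the left side has infimum $\mJ(KG)$ over $\Sigma$. The ray condition is therefore sufficient.

For necessity, delete the units with $b_j=0$ or $c_j=0$. This changes neither \eqref{eq:rescale} nor the ray condition, and we may assume some units remain. The left side of \eqref{eq:rescale} and $\mJ(KG)$ are unaffected if we regard the $c_j$ as vectors in their own span, so assume they span $\R^T$. The norm on the right of \eqref{eq:rescale} is at least $\max_j|\Sigma^{-1/2}c_j|\,\|b_j\|$, which tends to infinity as $\Sigma$ approaches a singular matrix. The infimum is thus attained. If it equals $\mJ(KG)$, the two sides of \eqref{eq:triangle} have the same $L^2$ norm at a minimizer, so they agree almost everywhere.
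\end{proof}

\subsection{Conic coordinates and the formula at a given width}\label{app:exact}

\begin{lemma}[Conic coordinates]\label{lem:conic}
Let the unit vectors $u_1,\ldots,u_p$ span a space of dimension $k$ and generate the cone $\mathcal C$. There is a family of $k$-element sets $S$, each indexing linearly independent vectors, such that the cones $\mathcal C_S$ generated by $(u_i)_{i\in S}$ cover $\mathcal C$ and have disjoint relative interiors. There is also a map $\psi:\mathcal C\to[0,\infty)^p$, with $\psi_j=0$ on $\mathcal C_S$ for $j\notin S$, such that
\begin{align*}
\sum_j\psi_j(y)u_j=y,\qquad\sum_j\psi_j(y)=\|y\|_U .
\end{align*}
It is the restriction of a ReLU block with at most $p+3k$ units per layer.
\end{lemma}

\begin{proof}
Work in the span of $U$, and let $P=\conv\{0,u_1,\ldots,u_p\}$. For nonzero $y\in\mathcal C$, the point $y/\|y\|_U$ is the last point of its ray in $P$. It lies on a facet not containing $0$, since otherwise a slightly larger multiple would satisfy all facet inequalities. Conversely, $\|\cdot\|_U=1$ on each such facet.

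Triangulate the boundary of $P$, face to face and without new vertices \citep[Section~4.3.2]{DRS10}. Let $S$ range over the index sets of the $(k-1)$-simplices in facets not containing $0$, using one index for any repeated vector. Extend the barycentric coordinates of this complex by positive homogeneity to define $\psi$. Both identities follow. The map $\psi$ is continuous on the convex set $\mathcal C$ and linear on each $\mathcal C_S$, so its coordinates share a Lipschitz constant $M$.

Let $\ell_{S,i}$, $i\in S$, be the coordinate functionals of the basis $(u_i)_{i\in S}$. For $j\in S$, put
\begin{align*}
g_{S,j}(y)=\ell_{S,j}(y)-M\sum_{i\in S}(-\ell_{S,i}(y))_+ .
\end{align*}
Given $y\in\mathcal C$, the point $y'=\sum_{i\in S}(\ell_{S,i}(y))_+u_i$ lies in $\mathcal C_S$. Hence $\psi_j(y)\ge\psi_j(y')-M|y-y'|\ge g_{S,j}(y)$, with equality if $y\in\mathcal C_S$. It follows that $\psi_j=\max\{0,\max_{S\ni j}g_{S,j}\}$ on $\mathcal C$.

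As in \citet{HS17}, we compute these maxima sequentially while carrying the input. Start with $m_1=\cdots=m_p=0$ and use two layers for each $S$. The first holds the $2k$ numbers $(\pm\ell_{S,i}(y))_+$ and the current $m_j\ge0$. The second copies them and adds $(g_{S,j}(y)-m_j)_+$ for $j\in S$. Both $y$ and the updated maxima $m_j+(g_{S,j}(y)-m_j)_+$ are linear in the second layer, so the next set can be processed. A final layer outputs the $p$ maxima.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take a nonnegative factorization of width $p$ and any $\Sigma\in\mathbb D_T$. Write $\Sigma^{-1/2}c_j=\alpha_ju_j$ with $\alpha_j\ge0$ and $|u_j|=1$. Then $\Sigma^{-1/2}z=\sum_j\alpha_jb_ju_j$, so $\|\Sigma^{-1/2}z\|_U\le\sum_j\alpha_jb_j$ almost everywhere. By \eqref{eq:rescale}, $\Osep(K,G)^2$ is at least the right side of \eqref{eq:exact}.

Conversely, take $\Sigma$ and $U$ for which the integral is finite. Then $\Sigma^{-1/2}z\in\mathcal C$ almost everywhere. Set $b_j=\psi_j(\Sigma^{-1/2}z)$ and $c_j=\Sigma^{1/2}u_j$. Lemma~\ref{lem:conic} gives
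\begin{align*}
\sum_jb_jc_j=z,\qquad\sum_j|\Sigma^{-1/2}c_j|\,b_j=\sum_jb_j=\|\Sigma^{-1/2}z\|_U .
\end{align*}
In particular $b_j\in L^2(\mu)$, and we have a nonnegative factorization of $F$. By \eqref{eq:rescale}, the infimum of $\Osep^2$ over its rescalings is at most the integral. Each rescaling is realized by the block of Lemma~\ref{lem:conic}, with $\Sigma^{-1/2}\Dn^{-1/2}$ absorbed into the first layer and $R^{-1}$ into the last.
\end{proof}

\subsection{Polytope estimates}\label{app:poly}

We use two published results.
\begin{itemize}[leftmargin=1.35em,itemsep=.1em,topsep=.2em]
\item \emph{Urysohn's inequality} \citep{S14}. A nonempty compact convex set $L\subset\R^r$ satisfies $\vrad(L)\le\int\max_{x\in L}\langle x,\theta\rangle\,d\sigma(\theta)$.
\item \emph{Random convex hulls} \citep[Theorem~14]{HLO23}. Suppose a probability law on $\R^r$ gives mass at least $\alpha>0$ to every closed halfspace containing $y$. Then $y$ lies in the convex hull of $N\ge3r/\alpha$ independent draws with probability greater than $1-2^{-r}$.
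\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
Let $P=\conv U$ and $v=\vrad P\in(0,1)$.

For $r=2$, split $P$ into triangles at the origin and put $x=2\pi/p$. Concavity of the sine on $[0,\pi]$ gives $v^2\le(\sin x)/x\le\cos(x/2)\le\cos^2(x/4)$. Hence $p\,\sigma_2(v)=p\arccos(v)/\pi\ge1/2>2/e^2$.

Let $r\ge3$. The density of $\theta_1$ is proportional to $(1-s^2)^{(r-3)/2}$ on $(-1,1)$. It is log-concave, and therefore so is its tail $\sigma_r$. With $\beta=-\sigma_r(v)/\sigma_r'(v)>0$,
\begin{align}
\sigma_r(s)\le\sigma_r(v)e^{-(s-v)/\beta}\qquad(s\in\R).
\label{eq:tangent}
\end{align}
Put $s_0=v-2\beta$, take $\psi$ from Lemma~\ref{lem:conic}, and define
\begin{align*}
a(x)=s_0\|x\|_U+\frac\beta2\sum_j\psi_j(x)^2,\qquad
w(\theta)=\frac1{2\beta}\sum_j(\langle u_j,\theta\rangle-s_0)_+^2 .
\end{align*}
Since $\psi_j\ge0$, the arithmetic--geometric mean inequality gives, for all $x\in\R^r$ and $\theta\in S^{r-1}$,
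\begin{align}
\langle x,\theta\rangle=s_0\|x\|_U+\sum_j\psi_j(x)(\langle u_j,\theta\rangle-s_0)\le a(x)+w(\theta).
\label{eq:young}
\end{align}

We next average $w$ and $a$. By \eqref{eq:tangent},
\begin{align}
\bar w:=\int w\,d\sigma=\frac p{2\beta}\int_0^\infty2y\,\sigma_r(s_0+y)\,dy\le e^2\beta\,p\,\sigma_r(v).
\label{eq:wbar}
\end{align}
Let $X$ have density proportional to $e^{-\|x\|_U}$ on $\R^r$. On $\mathcal C_S$, the functions $(\psi_i)_{i\in S}$ are linear coordinates with sum $\|x\|_U$. Conditionally on $X\in\mathcal C_S$, they are therefore $r$ independent exponential variables of mean one, and the other $\psi_j$ vanish. Consequently
\begin{align}
\E\|X\|_U=r,\qquad\E\sum_j\psi_j(X)^2=2r,\qquad\E a(X)=r(v-\beta).
\label{eq:moments}
\end{align}

To compare these averages, consider the closed sets $L_s=\{x:a(x)+\bar w\le s\}$. By \eqref{eq:young}, $L_s$ is bounded and its support function is at most $s-\bar w+w(\theta)$, whose mean is $s$. Urysohn's inequality for $\conv L_s$ shows that $L_s$ is empty for $s<0$ and that
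\begin{align*}
\vol L_s\le s^r\vol B=\vol\bigl((s/v)P\bigr)\qquad(s\ge0).
\end{align*}
The set $(s/v)P$ is a superlevel set of the density of $X$, so no set of equal or smaller volume has greater probability. Thus
\begin{align*}
\mathbb P\{a(X)+\bar w\le s\}\le\mathbb P\{v\|X\|_U\le s\}\qquad(s\in\R),
\end{align*}
and $\E a(X)+\bar w\ge v\,\E\|X\|_U$. By \eqref{eq:moments}, this says $\bar w\ge r\beta$. Comparison with \eqref{eq:wbar} gives $e^2p\,\sigma_r(v)\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Write $1/\gamma=\cos\varphi$ with $0<\varphi<\pi/2$, and put $\tau=\tan\varphi$ and $q=\sigma_r(1/\gamma)<1/2$. Then $\gamma^2=1+\tau^2$. The list $U$ will have a deterministic part and a random part. Adding vectors can only decrease $\|\cdot\|_U$.

If $\varphi\le\pi/6$, start with a maximal set of unit vectors at mutual angles at least $2\varphi$. The open caps of radius $\varphi$ around them are disjoint, so there are at most $1/q$ vectors. The caps of radius $2\varphi$ cover the sphere, so their convex hull contains $(\cos2\varphi)B$. For unit $\theta$, this gives $\|\theta\|_U^2-1\le\tan^22\varphi\le9\tau^2$. If $\varphi>\pi/6$, start with the $2r$ vectors $\pm e_i$, for which $\|\theta\|_U^2-1\le r-1\le3(r-1)\tau^2$. In both cases, at most $r/q$ vectors ensure
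\begin{align}
\|\theta\|_U^2\le1+9(r-1)\tau^2\qquad(\theta\in S^{r-1}).
\label{eq:crude}
\end{align}

A cap of angular radius $\arctan s$ has measure proportional to $\int_0^sy^{r-2}(1+y^2)^{-r/2}\,dy$. Replacing $s$ by $\eta s$, with $0<\eta<1$, multiplies this integral by at least $\eta^{r-1}$. For $\eta=2^{-1/(r-1)}$ and $h=(1+\eta^2\tau^2)^{-1/2}$, we obtain $\sigma_r(h)\ge q/2$. Every closed halfspace containing $h\theta$ therefore has $\sigma$-measure at least $q/2$.

Add two independent batches of $\lceil6r/q\rceil$ uniform unit vectors. For fixed $\theta$, both convex hulls miss $h\theta$ with probability at most $4^{-r}$. Outside this event, $\|\theta\|_U^2\le1+\eta^2\tau^2$. Together with \eqref{eq:crude}, this yields
\begin{align*}
\E\int\|\theta\|_U^2\,d\sigma\le1+\tau^2\bigl(\eta^2+9(r-1)4^{-r}\bigr)
\le1+\tau^2\Bigl(1-\frac3{4(r-1)}+\frac9{16(r-1)}\Bigr)<\gamma^2 .
\end{align*}
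The middle step uses $4^{-x}\le1-3x/4$ on $[0,1]$ and $r-1\le2^{r-2}$. Some outcome thus has the required integral. Its size is at most $r/q+12r/q+2\le14r/q$.
\end{proof}

\subsection{The width theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reduction.} Let $W:\R^r\to\R^T$ be an isometry whose range contains $\ker(F\Dn^{-1/2})^\perp$, and put $F'=F\Dn^{-1/2}W$. Then $\|F'\|_*=\mJ(F)$. A factorization $F=KG$ gives $F'=K(G\Dn^{-1/2}W)$, and $F'=KG'$ gives $F=K(G'W^\top\Dn^{1/2})$. Neither step increases the separated product when $F'$ has unit task counts. Every linear map $\R^r\to\Hz$ arises as some $F'$. We may therefore assume $T=r$ and $\Dn=I$.

\emph{Parts (a) and (c) in $L^2(\mu)$.} Take $U$ from Theorem~\ref{thm:poly}(b), let $p$ be its size, and set $m=\int\|\theta\|_U^2\,d\sigma<\gamma^2$. For a uniformly random orthogonal matrix $O$, we have $\E\|y\|_{OU}^2=m|y|^2$. The support of $z$ is sigma-finite, so Tonelli's theorem gives, for each $\Sigma$, a matrix $O$ with
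\begin{align*}
\int\|\Sigma^{-1/2}z\|_{OU}^2\,d\mu\le m\|F\Sigma^{-1/2}\|_{\HS}^2 .
\end{align*}
By \eqref{eq:exact} and \eqref{eq:cov},
\begin{align}
\Omega_p(F)\le\sqrt m\,\|F\|_*<\gamma\|F\|_*\qquad(F\ne0).
\label{eq:strict}
\end{align}
Because the inequality is strict, Theorem~\ref{thm:exact} supplies a factorization with $\Osep\le\gamma\|F\|_*$ that is realized by a ReLU block. Its layers have at most $p+3r\le16r/q$ units. For $F=0$, take $K=0$ and $G=0$.

\emph{Part (a) in an RKHS.} Keep the same $p$. By separability, there are points $x_1,x_2,\ldots$ whose kernel sections are dense in the set of all sections. The projections $\Pi_N$ onto the span of the first $N$ sections converge strongly to the identity. Choose nonnegative vectors $\phi_1,\ldots,\phi_N\in\R^{d_N}$ with $\langle\phi_i,\phi_j\rangle=k_0(x_i,x_j)$. Define $V_N:\Hz\to\R^{d_N}$ by $V_Nk_0(\cdot,x_i)=\phi_i$ and $V_N=0$ on $\ker\Pi_N$. Then $V_N^*V_N=\Pi_N$, and $(V_N^*y)(x_i)=\langle y,\phi_i\rangle\ge0$ for nonnegative $y$ and $i\le N$.

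Since $\R^{d_N}$ is an $L^2$ space, $V_NF$ has a nonnegative factorization $K_NG_N$ of width $p$ with $\|K_N\|_{\opn}\le1$ and $\|G_N\|_*\le\gamma\|F\|_*$. The width does not depend on $N$. Along a subsequence, $G_N\to G$ and each column of $V_N^*K_N$ converges weakly, defining a map $K$ with $\|K\|_{\opn}\le1$. Its columns are nonnegative at every $x_i$, and hence everywhere by density of the sections. Finally, $KG=\lim\Pi_NF=F$.

\emph{Part (b).} Suppose $\Omega_p(F)\le\gamma\|F\|_*$ for every $F:\R^r\to\Hz$. We first transfer this property to finite spaces. For any $N$ and $\epsilon\in(0,1)$, there is a bounded map $A:\Hz\to\R^N$ that preserves nonnegativity and satisfies $\|AA^*-I\|_{\opn}\le\epsilon$. In an RKHS, take inner products with almost orthogonal normalized sections. In $L^2(\mu)$, use the normalized indicators of $N$ disjoint sets of finite positive measure.

Given $F_0:\R^r\to\R^N$, put $F=A^*(AA^*)^{-1}F_0$. Then $AF=F_0$, so
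\begin{align*}
\Omega_p(F_0)\le\|A\|_{\opn}\Omega_p(F)\le\gamma\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,\|F_0\|_* .
\end{align*}
Letting $\epsilon\downarrow0$ gives the property in $\R^N$. It therefore holds in $L^2(\nu)$ for every finitely supported probability measure $\nu$.

Fix $\epsilon>0$ and a polytope $P_0$ with $B\subset P_0\subset(1+\epsilon)B$. Using a triangulation, express each $\theta\in S^{r-1}$ measurably as a convex combination of the vertices of $P_0$. Averaging the coefficients over $\sigma$ gives a probability measure $\nu$ on these vertices. The map $F_0:\R^r\to L^2(\nu)$ with $(F_0e_t)(y)=y_t$ satisfies $\|F_0\|_*\le\sqrt r\|F_0\|_{\HS}\le(1+\epsilon)\sqrt r$. By Theorem~\ref{thm:exact}, some $\Sigma\in\mathbb D_r$ and some list $U$ of $p$ unit vectors satisfy
\begin{align*}
\int\|\Sigma^{-1/2}\theta\|_U^2\,d\sigma(\theta)\le\int\|\Sigma^{-1/2}y\|_U^2\,d\nu(y)\le(1+2\epsilon)^2\gamma^2r .
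\end{align*}
The first inequality follows from convexity.

Finiteness forces the closed cone generated by $U$ to be $\R^r$, so $0$ is interior to $P=\conv U$. The function $\|\Sigma^{-1/2}\cdot\|_U$ is the gauge of $\Sigma^{1/2}P$. Since $\Sigma$ has trace one,
\begin{align*}
\vrad(\Sigma^{1/2}P)=(\det\Sigma)^{1/(2r)}\vrad P\le r^{-1/2}\vrad P .
\end{align*}
Now \eqref{eq:jensen} gives $\vrad P\ge1/((1+2\epsilon)\gamma)$. Theorem~\ref{thm:poly}(a) and monotonicity of $\sigma_r$ imply $p\,\sigma_r\bigl(1/((1+2\epsilon)\gamma)\bigr)\ge r/e^2$. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{Cap measure and rates}\label{app:rates}

For \eqref{eq:cap}, start from $\sigma_r(h)=\kappa_r\int_h^1(1-s^2)^{(r-3)/2}\,ds$, where $\kappa_r\asymp\sqrt r$. Substituting $1-s^2=(1-h^2)e^{-2y/(r-1)}$ gives
\begin{align*}
\sigma_r(h)=\frac{\kappa_r(1-h^2)^{(r-1)/2}}{r-1}\int_0^\infty\frac{e^{-y}}{s(y)}\,dy,\qquad s(y)^2\asymp h^2+\min(1,y/r).
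\end{align*}
Up to absolute factors, $s(y)$ is at most $h+r^{-1/2}$ for $y\le1$, and at least $(h+r^{-1/2})\min(1,\sqrt y)$ for all $y$. The integral is thus $\asymp(h+r^{-1/2})^{-1}$, which proves \eqref{eq:cap}.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Let $p>28r$. Apply Theorem~\ref{thm:main}(a) with the $\gamma$ for which $\sigma_r(1/\gamma)=14r/p$. This shows that $\Gamma\le\gamma<\infty$. Then apply (b) with accuracies decreasing to $\Gamma$. For $h=1/\Gamma$, the two steps give
\begin{align*}
\frac r{e^2p}\le\sigma_r(h)\le\frac{14r}p .
\end{align*}
With \eqref{eq:cap}, this proves the statement for fixed $r$. In general, put $\Lambda=-\frac{r-1}2\log(1-h^2)\ge rh^2/4$. Then
\begin{align*}
\log(p/r)=\Lambda+\log(1+h\sqrt r)+O(1),\qquad0\le\log(1+h\sqrt r)\le\log(1+2\sqrt\Lambda).
\end{align*}
Hence $\Lambda\sim\log(p/r)$ uniformly in $r$, which is the formula in the corollary. Both high-rank limits follow from it.
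\end{proof}

\section{Kernel and Sobolev input spaces}\label{app:spaces}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Sufficiency follows from Theorem~\ref{thm:main}(a), after adding a zero task if $T=1$.

For necessity, fix $x_1,\ldots,x_N$ and let $r$ be the dimension of the span of their kernel sections. We may assume $r\ge1$. Let $F$ be an isometry from $\R^r$ onto this span, and use unit task counts. For every $\epsilon>0$, the identity provides a nonnegative factorization with $\|K\|_{\opn}=1$ and $\|G\|_*\le r+\epsilon$. Since $|Gy|\ge\|Fy\|=|y|$, all $r$ singular values of $G$ are at least one. Hence $\|G\|_{\opn}\le1+\epsilon$. For $g$ in the range of $F$,
\begin{align*}
\|g\|=|G^\top K^*g|\le(1+\epsilon)|K^*g|\le(1+\epsilon)\|g\| .
\end{align*}
The vectors $K^*k_0(\cdot,x_i)=(b_j(x_i))_j$ are entrywise nonnegative. By the last display and polarization, their Gram matrix tends to the kernel matrix as $\epsilon\downarrow0$. Closedness of the completely positive cone finishes the proof.
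\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sobolev}]
As in Appendix~\ref{app:main}, assume $T=r$, $\Dn=I$ and $F\ne0$. Let $\Delta$ be the Neumann Laplacian on $\mathcal X$. The operator
\begin{align*}
V=(I-\Delta)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}e^{-s}e^{s\Delta}\,ds
\end{align*}
maps $L^2(\mathcal X)$ isometrically onto $H^1(\mathcal X)$. It preserves nonnegativity because the Neumann heat semigroup does \citep[Chapter~4]{O05}. Apply \eqref{eq:strict} to $V^{-1}F$ and then multiply by $V$. This gives a nonnegative factorization $F=KG$ of width $p\le14r/q$ with $\Osep(K,G)<\gamma\|F\|_*$.

The functions computed by ReLU networks are exactly the continuous piecewise-affine functions with finitely many pieces \citep[Theorem~2.1]{A18}. They form a vector space that is closed under positive parts and dense in $H^1(\mathcal X)$. The map $g\mapsto g_+$ is continuous on $H^1(\mathcal X)$ and does not increase the norm. For any $\delta>0$, we can therefore choose $K'$ whose columns are nonnegative ReLU networks, such that $\|K'-K\|_{\opn}\le\delta$ and each residual $\rho_t=f_t-K'Ge_t$ has norm at most $\delta$.

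The residuals are ReLU networks too. Adjoin the $2r$ features $\delta^{-1/2}(\pm\rho_t)_+$ to $K'$ and the rows $\pm\delta^{1/2}e_t^\top$ to $G$. The enlarged factorization represents $F$ exactly and has width $p+2r\le15r/q$. Its separated product is at most
\begin{align*}
\bigl(\|K\|_{\opn}+\delta+\sqrt{2r\delta}\bigr)\bigl(\|G\|_*+2r\sqrt\delta\bigr),
\end{align*}
which is below $\gamma\|F\|_*$ for small $\delta$.
\end{proof}

\end{document}
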